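\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cond}{\,|\,}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MCE}{\Delta_{\mathrm{MCE}}}
\newcommand{\CCE}{\Delta_{\mathrm{CCE}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{proposition}{Proposition}

\title{Optimal Error Bounds for the Implicit\\ Metropolis-Hastings Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit Metropolis-Hastings algorithm replaces the density ratio in the acceptance test by a learned discriminator.
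Neklyudov, Egorov and Vetrov bounded the squared total variation error of its stationary distribution by $O(\Delta/(\eps^2b^3))$, where $\Delta$ is the excess loss, $\eps$ is the minorization constant of the proposal, and $b$ is a lower bound on the discriminator.
Under the same assumptions, we bound the KL divergence by $\Delta/(\eps b)$.
A matching example shows that the worst squared total variation error is $\min\{1,\Delta/(\eps b)\}$ up to an absolute constant, for all $\eps$ and all $b\le 1/2$.
We also remove $b$ for reversible chains and obtain the same optimal rate for the cross-entropy loss.
Finally, we prove a dimension-free bound for the Gaussian latent proposal, which satisfies no minorization condition, and show that its exponent has the optimal order in the step size.
\end{abstract}

\section{Introduction}

A generative model rarely reproduces its training distribution exactly.
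One way to correct it is to use its samples as proposals in a Markov chain and let a discriminator accept or reject them.
This was suggested for GAN generators by \citet{neklyudov2018} and \citet{turner2019}, and extended to implicit Markov proposals by \citet{neklyudov2019}.

The error of such a correction is hard to control.
The discriminator is trained on pairs that start at the data, so it is accurate only on average over these pairs.
The chain, however, follows its own stationary distribution, which usually has no closed form and need not satisfy detailed balance.

\citet{neklyudov2019} showed that the training loss nevertheless bounds the stationary error.
They estimate the error of one step and multiply it by a mixing time.
The resulting constant is of order $\eps^{-2}b^{-3}$.
Their bound for the cross-entropy does not vanish at the optimal discriminator, and their minorization assumption fails for the Gaussian latent proposal used in their experiments.

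In this work, we find the optimal form of this guarantee.
The starting point is that the excess loss $\Delta$ dominates the \textit{entropy production} of the chain at the target.
Entropy production can be compared with the stationary error directly, without adding up the errors of single steps.

The contributions are the following.
\begin{itemize}
\item We prove $\KL(p\Vert t_\infty)\le\Delta/(\eps b)$, where $p$ is the target and $t_\infty$ is the stationary distribution (Section~\ref{sec:final}). The dependence on $\Delta$, $\eps$ and $b$ is optimal (Section~\ref{sec:ind}).
\item We show that $b$ is not needed for reversible chains, and that neither $b$ nor $\eps$ is needed for a finite run started at the data (Section~\ref{sec:drop}).
\item We derive bounds of optimal order in terms of the excess cross-entropy (Section~\ref{sec:ce}).
\item For the Gaussian proposal with step $\tau$, we prove a dimension-free bound for arbitrary targets and pairwise discriminators. The best constant is $b^{-\Theta(1/\tau^2)}$ for small $\tau$. It drops to $O(1/(b\tau^2))$ when the discriminator is built from a difference of logits (Section~\ref{sec:markov}).
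\end{itemize}

\section{Background}
\subsection{The implicit Metropolis-Hastings algorithm}

Let $p$ be a distribution on a measurable space $\XX$, let $q(\dd y\cond x)$ be a proposal kernel, and let $d(x,y)>0$ be a measurable discriminator.
For a move from $x$ to $y$, the estimated density ratio and the acceptance probability are
\[
r(x,y)=\frac{d(y,x)}{d(x,y)},\qquad a(x,y)=\min\{1,r(x,y)\}.
\]
Algorithm~\ref{alg:imh} has the transition kernel
\[
t(\dd y\cond x)=a(x,y)q(\dd y\cond x)+(1-\bar a(x))\delta_x(\dd y),\qquad \bar a(x)=\int a(x,y)q(\dd y\cond x).
\]
We write $t_n$ for the law of $x_n$ and $t_\infty$ for a stationary distribution of $t$.

\begin{algorithm}[h]
\caption{Implicit Metropolis-Hastings \citep{neklyudov2019}}
\label{alg:imh}
\begin{algorithmic}
\STATE draw $x_0\sim p$
\FOR{$i=1,\ldots,n$}
\STATE draw $y\sim q(\cdot\cond x_{i-1})$
\STATE set $x_i=y$ with probability $a(x_{i-1},y)$, and $x_i=x_{i-1}$ otherwise
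\ENDFOR
\end{algorithmic}
\end{algorithm}

Training pairs have the law $\mu(\dd x,\dd y)=p(\dd x)q(\dd y\cond x)$, which we abbreviate as $p\otimes q$.
The superscript $\top$ swaps the two arguments of a function or a measure.
Put
\[
\psi(\alpha,\beta)=\alpha\log\frac{\alpha}{\beta}-\alpha+\beta\ \ge 0,
\]
with $\psi(0,\beta)=\beta$, and $\psi(\alpha,0)=\infty$ for $\alpha>0$.
For finite measures $\alpha,\beta$, the integrals $\int\psi(\alpha,\beta)$ and $\int(\sqrt\alpha-\sqrt\beta)^2$ are computed from densities with respect to any dominating measure.
We define the \textit{excess loss} as
\begin{equation}
\Delta=\int\psi(\mu,r^\top\mu^\top).
\label{eq:delta}
\end{equation}
When $\log r$ is bounded, expanding $\psi$ gives
\begin{equation}
\Delta=\mean_{\mu}\bigg[\log\frac{d(y,x)}{d(x,y)}+\frac{d(y,x)}{d(x,y)}\bigg]-1+\KL(\mu\Vert\mu^\top).
\label{eq:loss}
\end{equation}
The expectation is the training loss of \citet{neklyudov2019}.
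The other terms do not depend on $d$, and $\Delta=0$ when $r$ is the true ratio $\dd\mu^\top/\dd\mu$.

\subsection{Known bounds}

Consider the following two conditions, where $\eps,b\in(0,1]$ and $\nu$ is a distribution:
\begin{align}
q(\cdot\cond x)&\ge\eps\nu\quad\text{for all }x,\tag{M}\label{eq:M}\\
r(x,y)&\ge b\quad\ \text{for all }x,y.\tag{B}\label{eq:B}
\end{align}
Condition \eqref{eq:B} holds whenever $d$ takes values in $[b,1]$.
For such $d$ and under \eqref{eq:M}, with continuous positive $q$ and $d$ on $\RR^D\times\RR^D$, the main result of \citet{neklyudov2019} is
\begin{equation}
\norm{t_\infty-p}_{TV}^2\le\frac{4+2b}{3\eps^2b^3}\,\Delta,\qquad\text{where }\norm{\alpha-\beta}_{TV}=\frac12\int|\alpha-\beta|.
\label{eq:old}
\end{equation}
We know of no later improvement of \eqref{eq:old}.
\citet{egorov2024} use a related one-step bound for involutive proposals.
\citet{kaji2023} and \citet{aloui2025} learn acceptance probabilities in other settings and with other objectives.

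General perturbation bounds also multiply a one-step error by a mixing time, and they usually need uniform or weighted uniform control of that error \citep{mitrophanov2005,alquier2016,rudolf2018}.
The closest result to ours in form is Theorem~3.2 of \citet{lin2026}, which bounds a KL divergence with only one power of the relaxation scale.
It concerns approximate block Gibbs updates and assumes an entropy factorization for the target.
Its local errors are averaged under the perturbed stationary distribution.
In our problem the errors are averaged under the target, and we assume nothing about the target.

\section{The Optimal Upper Bound}

We derive the bound in three steps.
First, we show that the loss controls the violation of detailed balance at the target.
Second, we show that this violation controls the variation of $\dd p/\dd t_\infty$ along the moves of the chain.
Conditions \eqref{eq:M} and \eqref{eq:B} enter only in the third step, which allows us to relax them afterwards.

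\subsection{The loss and detailed balance}

Let $J=a\mu$ be the flow of accepted moves out of the target.
Detailed balance with respect to $p$ means $J=J^\top$.
We measure its violation by
\[
\Sigma=\int\psi(J,J^\top),\qquad H=\int\big(\sqrt J-\sqrt{J^\top}\big)^2.
\]
The quantity $\Sigma$ is the entropy production rate of \citet{schnakenberg1976}, evaluated at $p$.

\begin{proposition}
\label{th:flow}
For any target, proposal and discriminator, $2H\le\Sigma\le\Delta$.
\end{proposition}
The proof (Appendix~\ref{app:flow}) shows that $\Sigma$ is the integral \eqref{eq:delta} weighted by the acceptance probability.

\subsection{Dealing with the unknown stationary distribution}

Let $t_\infty$ be any stationary distribution, and let $F=a\,(t_\infty\otimes q)$ be its flow of accepted moves.
The measure $F$ need not be symmetric, but stationarity says that
\begin{equation}
\text{both marginals of $F$ are equal to }\bar a\,t_\infty.
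\label{eq:marg}
\end{equation}
We do not assume that $p$ has a density with respect to $t_\infty$.
Instead we use the Lebesgue decomposition $p=f\,t_\infty+p|_N$, where $0\le f<\infty$ and $t_\infty(N)=0$.

\begin{proposition}
\label{th:forms}
For any stationary distribution,
\begin{equation}
\int\Big(\sqrt{f(x)}-\sqrt{f(y)}\Big)^2\dd F+2J(N\times N^c)\le H.
\label{eq:formH}
\end{equation}
If $\Sigma<\infty$, then also
\begin{equation}
J(N\times N^c)=0\qquad\text{and}\qquad\int\psi(f(x),f(y))\,\dd F\le\Sigma.
\label{eq:formS}
\end{equation}
\end{proposition}

The ideas behind this step are known.
On a finite space, \eqref{eq:formS} says that the non-adiabatic entropy production is at most the total one \citep{esposito2010}.
Inequality \eqref{eq:formH} passes through the functional of \citet{donsker1975}.
Appendix~\ref{app:forms} proves the form we need, which has no integrability or absolute continuity assumptions.

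\subsection{The final bound}
\label{sec:final}

Two elementary facts turn Proposition~\ref{th:forms} into bounds on divergences.
If $p(N)=0$, then for every constant $c\ge0$
\begin{equation}
\int\psi(f,c)\,\dd t_\infty=\KL(p\Vert t_\infty)+\psi(1,c)\ge\KL(p\Vert t_\infty).
\label{eq:klmin}
\end{equation}
Next, the Cauchy-Schwarz inequality applied to $|\sqrt p-\sqrt{t_\infty}|\,(\sqrt p+\sqrt{t_\infty})$ gives Le Cam's inequality
\begin{equation}
\norm{t_\infty-p}_{TV}^2\le1-\Big(\int\sqrt f\,\dd t_\infty\Big)^2=\Var_{t_\infty}\big(\sqrt f\big)+p(N).
\label{eq:lecam}
\end{equation}

Now assume \eqref{eq:M} and \eqref{eq:B}, so that $a(x,y)q(\dd y\cond x)\ge\eps b\,\nu(\dd y)$.
Then $t$ contracts the total variation distance by the factor $1-\eps b$, so $t_\infty$ exists and is unique.
Moreover $t_\infty\ge\eps b\,\nu$, hence $\nu(N)=0$.
It follows that
\[
F\ge\eps b\;t_\infty\otimes\nu,\qquad J(N\times N^c)\ge\eps b\,p(N).
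\]
Substitute these inequalities into Proposition~\ref{th:forms} and integrate over $x$ for each fixed $y$.
From \eqref{eq:formH} we get $H\ge\eps b\,(\Var_{t_\infty}(\sqrt f)+p(N))$.
If $\Sigma<\infty$, then \eqref{eq:formS} gives $p(N)=0$, and \eqref{eq:klmin} with $c=f(y)$ gives $\Sigma\ge\eps b\,\KL(p\Vert t_\infty)$.
Together with \eqref{eq:lecam} and Proposition~\ref{th:flow}, this proves the main result.

\begin{proposition}
\label{th:main}
Under \eqref{eq:M} and \eqref{eq:B}, the chain has a unique stationary distribution, and
\begin{equation}
\KL(p\Vert t_\infty)\le\frac{\Delta}{\eps b},\qquad\quad
\norm{t_\infty-p}_{TV}^2\le\frac{H}{\eps b}\le\frac{\Delta}{2\eps b}.
\label{eq:main}
\end{equation}
\end{proposition}
The second bound is smaller than \eqref{eq:old} by the factor $(8+4b)/(3\eps b^2)$.
For $\eps=0.1$ and $b=0.01$, this factor exceeds $2.6\cdot10^5$.

\subsection{Dealing with unbounded discriminators}
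\label{sec:drop}

Under \eqref{eq:B}, the excess loss can vanish only if the true ratio is bounded.
We now describe two situations in which \eqref{eq:B} can be dropped.

Call a discriminator \textit{potential} if $r(x,y)=e^{\phi(y)-\phi(x)}$ for some function $\phi$.
Both architectures of \citet{neklyudov2019}, the product $d(x)(1-d(y))$ and the sigmoid of a difference of logits, are potential.
Suppose that $q$ is reversible with respect to a distribution $m$, as any independent proposal is, and that $\int e^\phi\dd m<\infty$.
Then $t$ is reversible with respect to $t_\infty\propto e^\phi m$, since $\min\{e^{\phi(x)},e^{\phi(y)}\}\,(m\otimes q)$ is symmetric.

\begin{proposition}
\label{th:rev}
If \eqref{eq:M} holds and $t$ is reversible with respect to $t_\infty$, then $\KL(p\Vert t_\infty)\le\Delta/\eps$.
For every $\eps$, the constant $1/\eps$ is the best possible.
\end{proposition}

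The second situation is a finite run, where we use that Algorithm~\ref{alg:imh} starts at the data.

\begin{proposition}
\label{th:finite}
For any target, proposal and discriminator, and for every $n\ge1$,
\[
\norm{t_n-p}_{TV}^2\le nH\le\frac{n\Delta}{2}.
\]
\end{proposition}
Thus the error grows at most like $\sqrt n$, while the triangle inequality would give linear growth.
The proofs are in Appendices~\ref{app:rev} and~\ref{app:finite}.
The second one follows the idea of \citet{donsker1975} that their functional limits how far a distribution can move.

\subsection{Bounds for the cross-entropy}
\label{sec:ce}

Discriminators with values in $(0,1)$ are usually trained by cross-entropy.
Let $\MCE$ be the excess of the Markov cross-entropy
\[
\mean_\mu\big[-\log d(x,y)-\log(1-d(y,x))\big]
\]
over its infimum among all measurable $d$.
For an independent proposal and $d(x,y)=d(x)(1-d(y))$, let $\CCE$ be the corresponding excess of the conventional cross-entropy $-\mean_p\log d(x)-\mean_q\log(1-d(y))$.

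The cross-entropy bounds of \citet{neklyudov2019} contain an additive term $1/b-1$.
For $b\le1/2$ they exceed one, even at the optimal discriminator.
Working with $H$ removes this term.

\begin{proposition}
\label{th:ce}
\emph{(i)} Always $H\le4\MCE$. In particular $\norm{t_n-p}_{TV}^2\le4n\MCE$, and under \eqref{eq:M} and \eqref{eq:B}
\[
\norm{t_\infty-p}_{TV}^2\le\frac{4\MCE}{\eps b}.
\]
\emph{(ii)} For an independent proposal and a product discriminator with $d(x)\le1-b$,
\[
\norm{t_\infty-p}_{TV}^2\le\frac{\CCE}{b}.
\]
For every $b\le1/2$, the constant in \emph{(ii)} cannot be made smaller than $1/(36b)$.
\end{proposition}

The proof is in Appendix~\ref{app:ce}.
In part (ii) the stationary distribution is explicit, and the bound is an elementary density-ratio estimate in the spirit of \citet{menon2016}.
We include it because, with Proposition~\ref{th:rev}, it separates the two losses.
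For the Metropolis-Hastings GAN, the loss \eqref{eq:loss} controls the error with an absolute constant, whereas the cross-entropy must pay the factor $1/b$.

\section{Worst Cases}

We now examine the two kinds of proposals used with the algorithm.
Independent proposals and their lazy versions show that Proposition~\ref{th:main} is optimal.
The Gaussian Markov proposal violates \eqref{eq:M} and needs a separate upper bound.
Table~\ref{tab:bounds} collects the results.

\begin{table}[t]
\caption{Upper bounds on the squared total variation error. The integer $k=O(1/\tau^2)$ is defined in Section~\ref{sec:markov}.}
\label{tab:bounds}
\centering
\smallskip
\begin{tabular}{lll}
\toprule
Assumptions & Bound & Source\\
\midrule
\eqref{eq:M}, $d\in[b,1]$ & $(4+2b)\Delta/(3\eps^2b^3)$ & \citet{neklyudov2019}\\
\midrule
\eqref{eq:M}, \eqref{eq:B} & $\Delta/(2\eps b)$ & Proposition~\ref{th:main}\\
\eqref{eq:M}, reversible chain & $\Delta/(2\eps)$ & Proposition~\ref{th:rev} and Pinsker\\
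none, $n$ steps from the data & $n\Delta/2$ & Proposition~\ref{th:finite}\\
Gaussian proposal, \eqref{eq:B} & $8k^2\Delta/b^{5k+1}$ & Proposition~\ref{th:gauss}\\
the same, potential discriminator & $\Delta/(2b\sin^2\tau)$ & Proposition~\ref{th:gauss} and Pinsker\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Independent proposals}
\label{sec:ind}

Consider the proposal $q(\cdot\cond x)=(1-\eps)\delta_x+\eps\nu$, which is independent for $\eps=1$.

\begin{proposition}
\label{th:lower}
Let $\eps\in(0,1]$, $b\in(0,1/2]$ and $\delta>0$.
On three states, there are a target, a proposal of this form and a discriminator with values in $[b,1]$ such that the true ratio lies in $[b,1/b]$,
\[
\Delta\le\delta,\qquad\text{and}\qquad\norm{t_\infty-p}_{TV}^2\ge\frac1{324}\min\Big\{1,\frac{\delta}{\eps b}\Big\}.
\]
The same conclusions hold on $\RR$ for some continuous positive $p$, $q$ and $d$ satisfying \eqref{eq:M}.
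\end{proposition}

Hence, under the assumptions of \eqref{eq:old}, the largest squared error compatible with $\Delta\le\delta$ is $\min\{1,\delta/(\eps b)\}$ up to an absolute constant.
By Pinsker's inequality, the KL bound in \eqref{eq:main} also has the optimal order for $\delta\le\eps b$.
The construction is given in Appendix~\ref{app:lower}.
There we also check that it matches Propositions~\ref{th:finite} and~\ref{th:ce}(i) up to absolute constants.

\subsection{Markov proposals}
\label{sec:markov}

The Markov proposal in the image experiments of \citet{neklyudov2019} moves a latent vector $x\in\RR^D$ to
\begin{equation}
y=x\cos\tau+v\sin\tau,\qquad v\sim\Normal(0,I),\qquad0<\tau<\pi/2,
\label{eq:pcn}
\end{equation}
with $\tau=\pi/3$.
It is also known as the preconditioned Crank-Nicolson proposal \citep{cotter2013}.
Neither this kernel nor any of its powers satisfies \eqref{eq:M}, because the probability of landing in a given bounded set tends to zero as $|x|\to\infty$.
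We replace minorization by hypercontractivity.
Let $k$ be the least positive integer with $\cos^k\tau\le1/2$.
Since $\cos\tau\le e^{-\tau^2/2}$, we have $k\le\lceil2\log2/\tau^2\rceil$.

\begin{proposition}
\label{th:gauss}
Take the proposal \eqref{eq:pcn} in any dimension and a discriminator satisfying \eqref{eq:B}.
The chain has a unique stationary distribution, and for every target $p$
\begin{equation}
\norm{t_\infty-p}_{TV}^2\le\frac{16k^2}{b^{5k+1}}\,H\le\frac{8k^2}{b^{5k+1}}\,\Delta.
\label{eq:gauss}
\end{equation}
If the discriminator is also potential, then $\KL(p\Vert t_\infty)\le\Delta/(b\sin^2\tau)$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}.
For $\tau=\pi/3$ we have $k=1$, so the squared error is at most $8\Delta/b^6$, and at most $64\MCE/b^6$ by Proposition~\ref{th:ce}.
For the sigmoid architecture we get $\KL(p\Vert t_\infty)\le4\Delta/(3b)$.
Here $p$ is the law of the latent codes of the data.
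Applying the generator can only decrease both divergences, so the bounds also compare generated images with reconstructed data.

The exponent in \eqref{eq:gauss} grows like $1/\tau^2$, and this growth cannot be avoided.

\begin{proposition}
\label{th:trap}
There are absolute constants $c,\tau_0>0$ with the following property.
For all $\tau\le\tau_0$ and $b\le1/2$, with the proposal \eqref{eq:pcn} and the target $p=\Normal(0,I)$, some continuous discriminator with values in $[b,1]$ has
\[
\Delta\le b^{\,c/\tau^2}\qquad\text{and}\qquad\norm{t_\infty-p}_{TV}\ge\frac12.
\]
\end{proposition}

The discriminator builds a trap in the tail of the target, where the loss barely sees it (Appendix~\ref{app:trap}).
So for small $\tau$ and all $b\le1/2$, the best constant $C$ in $\norm{t_\infty-p}_{TV}^2\le C\Delta$ is $b^{-\Theta(1/\tau^2)}$.
In this example the exact Metropolis-Hastings chain is the proposal itself, and its spectral gap is $1-\cos\tau$.
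Therefore no fixed power of the spectral gap of the proposal, or of the exact chain, can replace $\eps$ in Proposition~\ref{th:main}.

\section{Conclusion}

We have determined the worst-case error of the implicit Metropolis-Hastings algorithm under minorization, up to an absolute constant.
The same approach covers the cross-entropy, unbounded discriminators for reversible chains and finite runs, and the Gaussian latent proposal.
For the last one, potential discriminators have an exponentially better worst case than general pairwise ones as the step size decreases.
All the bounds are in terms of population losses, and we do not study their estimation from finite data.
For the Gaussian proposal we have found only the order of the exponent, and we do not claim that $b^{-6}$ is optimal at $\tau=\pi/3$.

\newpage
\appendix

\section{Proof of Proposition \ref{th:flow}}
\label{app:flow}

Since $r^\top=1/r$, we have $a\,r^\top=a^\top$, and so $a\,r^\top\mu^\top=J^\top$.
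The function $\psi$ is nonnegative and homogeneous of degree one. Hence
\[
\Sigma=\int a\,\psi(\mu,r^\top\mu^\top)\le\Delta.
\]
Swapping the variables shows that also $\Sigma=\int\psi(J^\top,J)$.
Averaging the two expressions for $\Sigma$, we get
\[
\Sigma=\frac12\int(J-J^\top)\log\frac{J}{J^\top}\ge2H.
\]
The last step uses $(\alpha-\beta)\log(\alpha/\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$, which is the inequality $\log s\ge2(s-1)/(s+1)$ for $s=\sqrt{\alpha/\beta}\ge1$.

\section{Proof of Proposition \ref{th:forms}}
\label{app:forms}

For $\alpha,\beta\ge0$ and $\theta>0$,
\[
(\sqrt\alpha-\sqrt\beta)^2\ge\alpha(1-\theta)+\beta(1-1/\theta),\qquad
\psi(\alpha,\beta)\ge-\alpha\log\theta+\beta(1-1/\theta).
\]
The first inequality is the AM-GM inequality, and the second is $\psi(\alpha,\beta/\theta)\ge0$.
Let $u$ be a positive function with $\log u$ bounded.
Take $\alpha=J$, $\beta=J^\top$ and $\theta=u(y)/u(x)$, integrate, and swap the variables in the terms with $J^\top$:
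\begin{align}
H&\ge2\int\Big(1-\frac{u(y)}{u(x)}\Big)\dd J,\label{eq:varH}\\
\Sigma&\ge\int\Big(1-\frac{u(y)}{u(x)}+\log\frac{u(x)}{u(y)}\Big)\dd J.\label{eq:varS}
\end{align}

Put $f_n=\min\{n,\max\{f,1/n\}\}$ on $N^c$ and $f_n=n$ on $N$.
We use $u=\sqrt{f_n}$ in \eqref{eq:varH} and $u=f_n$ in \eqref{eq:varS}.
This gives $H\ge\int g_1\dd J$ and $\Sigma\ge\int g_2\,\dd J$, where
\[
g_1=2-2\sqrt{\frac{f_n(y)}{f_n(x)}},\qquad g_2=1-\frac{f_n(y)}{f_n(x)}+\log\frac{f_n(x)}{f_n(y)}.
\]
Both functions have the sign of $f_n(x)-f_n(y)$.
Let $x\notin N$.
If $f(x)>f_n(x)$, then $f_n(x)=n$, so $g_i\ge0$.
If $f(x)<f_n(x)$, then $f_n(x)=1/n$, so $g_i\le0$.
In all cases $f(x)g_i\ge f_n(x)g_i$.
On $N^c\times\XX$ we have $J=f(x)F$, and on $N\times N$ we have $g_i=0$. Therefore
\begin{equation}
\int g_i\,\dd J\ge\int f_n(x)g_i\,\dd F+\int_{N\times N^c}g_i\,\dd J.
\label{eq:trunc}
\end{equation}
Next,
\begin{align*}
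f_n(x)g_1&=\Big(\sqrt{f_n(x)}-\sqrt{f_n(y)}\Big)^2+\big(f_n(x)-f_n(y)\big),\\
f_n(x)g_2&=\psi(f_n(x),f_n(y))+2\big(f_n(x)-f_n(y)\big).
\end{align*}
By \eqref{eq:marg}, the bounded function $f_n(x)-f_n(y)$ has zero integral with respect to $F$.
After it is removed, all the integrands on the right side of \eqref{eq:trunc} are nonnegative.

Now let $n\to\infty$.
By \eqref{eq:marg}, the measure $F$ is concentrated on $N^c\times N^c$, and $f_n\to f$ on $N^c$.
On $N\times N^c$ we have $g_1\to2$ and $g_2\to\infty$.
Fatou's lemma and the lower semicontinuity of $\psi$ give \eqref{eq:formH} and \eqref{eq:formS}.

\section{Proof of Proposition \ref{th:rev}}
\label{app:rev}

We may assume $\Delta<\infty$.
Since $a>0$, the measures $F$ and $t_\infty\otimes q$ have the same null sets, and so do $J$ and $\mu$.
By \eqref{eq:marg} we have $F(\XX\times N)=0$, so \eqref{eq:M} gives $\nu(N)=0$.
By Propositions~\ref{th:flow} and~\ref{th:forms}, $0=\mu(N\times N^c)\ge\eps\,p(N)$.
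Hence $p=f\,t_\infty$.

Reversibility means $F=F^\top$. Using $t_\infty\otimes q=F/a$ and $r^\top=a^\top/a$, we find
\[
\mu=f(x)\,(t_\infty\otimes q),\qquad r^\top\mu^\top=f(y)\,\frac{a^\top}{a}\,\frac{F^\top}{a^\top}=f(y)\,(t_\infty\otimes q).
\]
Thus, for any reversible chain with $p(N)=0$,
\begin{equation}
\Delta=\int\psi(f(x),f(y))\,t_\infty(\dd x)q(\dd y\cond x).
\label{eq:revid}
\end{equation}
Condition \eqref{eq:M} and inequality \eqref{eq:klmin} now give $\Delta\ge\eps\,\KL(p\Vert t_\infty)$.

For optimality, take two states, $p=(\frac12,\frac12)$, $\nu=(1-\zeta,\zeta)$, $q(\cdot\cond x)=(1-\eps)\delta_x+\eps\nu$ and a constant discriminator.
The chain is reversible with $t_\infty=\nu$, and
\[
\Delta=\frac\eps2(1-2\zeta)\log\frac{1-\zeta}{\zeta},\qquad\KL(p\Vert t_\infty)=\frac12\log\frac1{4\zeta(1-\zeta)}.
\]
The ratio of the second quantity to the first tends to $1/\eps$ as $\zeta\to0$.

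\section{Proof of Proposition \ref{th:finite}}
\label{app:finite}

Let $Pu(x)=\int u(y)t(\dd y\cond x)$.
Rejected moves contribute nothing to $u-Pu$, so \eqref{eq:varH} reads
\[
\frac H2\ge\int\frac{u-Pu}{u}\,\dd p.
\]
Fix a measurable set $A$ and a number $s>0$, and take
\[
u=1+\frac{s-1}{n}\sum_{j=0}^{n-1}P^j\mathbf 1_A,\qquad\text{so that}\qquad u-Pu=\frac{s-1}{n}(\mathbf 1_A-P^n\mathbf 1_A).
\]
The values of $u$ lie between $1$ and $s$.
Both for $s\ge1$ and for $s<1$, this implies $(s-1)/s\le(s-1)/u\le s-1$. Hence
\[
\frac{nH}{2}\ge\frac{s-1}{s}\,p(A)-(s-1)\,t_n(A).
\]
The supremum of the right side over $s>0$ is $(\sqrt{p(A)}-\sqrt{t_n(A)})^2$.
Replacing $A$ by its complement does not change $|p(A)-t_n(A)|$, so we may assume $p(A)+t_n(A)\le1$.
Then $(\sqrt{p(A)}+\sqrt{t_n(A)})^2\le2$, and therefore $(p(A)-t_n(A))^2\le nH$.
It remains to take the supremum over $A$ and apply Proposition~\ref{th:flow}.

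\section{Proof of Proposition \ref{th:ce}}
\label{app:ce}

Let $\mathrm{kl}$ be the KL divergence between Bernoulli distributions.
Since $\psi(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$,
\begin{equation}
\mathrm{kl}(\eta\Vert d)=\psi(\eta,d)+\psi(1-\eta,1-d)\ge\big(\sqrt\eta-\sqrt d\big)^2+\big(\sqrt{1-\eta}-\sqrt{1-d}\big)^2.
\label{eq:bern}
\end{equation}

\subsection{Markov proposal}

Put $S=\mu+\mu^\top$ and $\eta=\dd\mu/\dd S$.
The Markov cross-entropy is $\int[-\eta\log d-(1-\eta)\log(1-d)]\,\dd S$, so $\MCE=\int\mathrm{kl}(\eta\Vert d)\,\dd S$.
Since $a=d^\top/\max\{d,d^\top\}$,
\[
H=\int\frac{\big(\sqrt{\eta\,d^\top}-\sqrt{\eta^\top d}\big)^2}{\max\{d,d^\top\}}\,\dd S.
\]
Let $e=\sqrt\eta-\sqrt d$.
The numerator equals $(e\sqrt{d^\top}-e^\top\sqrt d)^2$, which is at most $(d+d^\top)(e^2+(e^\top)^2)$.
As $S$ is symmetric, \eqref{eq:bern} gives $H\le4\int e^2\dd S\le4\MCE$.
The other claims of (i) follow from Propositions~\ref{th:main} and~\ref{th:finite}.

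\subsection{Independent proposal}

The discriminator is potential with $e^\phi=d/(1-d)\le1/b$.
Thus $t_\infty=Z^{-1}e^\phi q$ is stationary, where $Z=\int e^\phi\dd q$.
It is the only stationary distribution, because $t(\dd y\cond x)\ge b\,e^{\phi(y)}q(\dd y)$.
Put $\eta=\dd p/\dd(p+q)$, so that $\CCE=\int\mathrm{kl}(\eta\Vert d)\,\dd(p+q)$. We have
\[
\sqrt{\eta(1-d)}-\sqrt{(1-\eta)d}=\big(\sqrt\eta-\sqrt d\big)\sqrt{1-d}-\big(\sqrt{1-\eta}-\sqrt{1-d}\big)\sqrt d.
\]
By the Cauchy-Schwarz inequality and \eqref{eq:bern}, the square of this expression is at most $\mathrm{kl}(\eta\Vert d)$.
With $B=\int\sqrt{p\,t_\infty}$, we obtain
\[
\CCE\ge\int(1-d)\big(\sqrt p-\sqrt{Zt_\infty}\big)^2\ge b\big(1-2B\sqrt Z+Z\big)\ge b(1-B^2),
\]
and \eqref{eq:lecam} proves the upper bound.

For the lower bound, take states $\{0,1\}$, $p=(\frac12,\frac12)$ and $q=(1-b,b)$.
Let $d(0)=1/(3-2b)$, which is the optimal value, and $d(1)=1/(1+4b)$.
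Both values are at most $1-b$ when $b\le1/2$.
Then $t_\infty=(\frac23,\frac13)$, so the squared error is $1/36$, while
\[
\CCE=\frac12\log\frac{1+4b}{1+2b}+b\log\frac{1+4b}{2+4b}\le b.
\]

\section{Proof of Proposition \ref{th:lower}}
\label{app:lower}

\subsection{Three states}

Let $p$ be uniform on $\{0,1,2\}$, and set
\[
\nu=\frac{(1,b,b)}{1+2b},\qquad\lambda=\frac{\eps b}{1+2b},\qquad h=\frac12\min\Big\{1,\sqrt{\delta/(\eps b)}\Big\}.
\]
The true ratio is $b$ for the moves $1\to0$ and $2\to0$, and $1$ for the move $2\to1$.
Define $r(1,0)=r(2,0)=b$ and $r(2,1)=1-h$, and extend by $r^\top=1/r$.
The discriminator $d=\min\{1,r^\top\}$ realizes this $r$ and takes values in $[b,1]$.
Only the pairs $(1,2)$ and $(2,1)$ contribute to \eqref{eq:delta}, and each has $\mu$-mass $\lambda/3$. Hence
\[
\Delta=\frac\lambda3\Big(1-h+\frac1{1-h}-2\Big)=\frac{\lambda h^2}{3(1-h)}\le\frac\delta6.
\]
Every transition between distinct states has probability $\lambda$, except $2\to1$, which has probability $\lambda(1-h)$.
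So $t_n(0)=1/3$ for all $n$, and $t_{n+1}(2)=(1-\lambda(3-h))\,t_n(2)+\lambda$.
Solving this recursion gives
\begin{equation}
\norm{t_n-p}_{TV}=\frac{h}{3(3-h)}\Big(1-\big(1-\lambda(3-h)\big)^n\Big).
\label{eq:three}
\end{equation}
In the limit, $\norm{t_\infty-p}_{TV}^2>h^2/81$, which is the claimed bound.

For a finite run of length $n$, choose $b=1/2$ and $\eps=1/n$.
Then $n\lambda(3-h)\ge5/8$, and \eqref{eq:three} gives $\norm{t_n-p}_{TV}^2\ge\min\{1,n\delta\}/1600$.
This matches Proposition~\ref{th:finite}.

For the cross-entropy, realize the same $r$ by $d=1/(1+r)$.
The chain does not change, \eqref{eq:B} still holds, and
\[
\MCE=\frac{2\lambda}{3}\log\Big(1+\frac{h^2}{4(1-h)}\Big)\le\frac\Delta2.
\]
This matches Proposition~\ref{th:ce}(i).

\subsection{Continuous densities}

Let $\chi_i$ be the density of $\Normal(i,\zeta^2)$ for $i=0,1,2$, and define
\[
p^\zeta=\frac13\sum_i\chi_i,\qquad q^\zeta(y\cond x)=\sum_{i,j}\frac{\chi_i(x)}{3p^\zeta(x)}\,q(j\cond i)\,\chi_j(y).
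\]
These densities are continuous and positive, and $q^\zeta(\cdot\cond x)\ge\eps\sum_j\nu(j)\chi_j$.
Extend $d=\min\{1,r^\top\}$ to a continuous function $\RR^2\to[b,1]$.
The training pairs have the law $\mu^\zeta=\sum_{i,j}\mu(i,j)\,\chi_i\otimes\chi_j$, so the true ratio stays in $[b,1/b]$.
As $\zeta\to0$, the expectation in \eqref{eq:loss} converges to its three-state value.
The KL term is at most its three-state value by data processing.
Hence the excess loss is below $\delta$ for small $\zeta$.

For $x\sim\chi_i$ and $y\sim\chi_j$, we have $\chi_i(x)/(3p^\zeta(x))\to1$ and $a(x,y)\to a(i,j)$ in probability.
So one step of the new chain maps $\chi_i$ to $\sum_jt(j\cond i)\chi_j$, up to $o(1)$ in total variation.
Therefore one step moves $\xi=\sum_it_\infty(i)\chi_i$ by $o(1)$.
The new kernel contracts total variation by the factor $1-\eps b$, so its stationary distribution is within $o(1)$ of $\xi$.
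Finally, $\lVert\xi-p^\zeta\rVert_{TV}\to\norm{t_\infty-p}_{TV}>h/9$, which proves the claim for small $\zeta$.

\section{Proof of Proposition \ref{th:gauss}}
\label{app:gauss}

Let $\gamma=\Normal(0,I)$, $\norm{g}_\alpha=(\int|g|^\alpha\dd\gamma)^{1/\alpha}$ and $\Ent(g)=\int\psi(g,\int g\,\dd\gamma)\,\dd\gamma$.
For $0<\varrho<1$, put $Q_\varrho g(x)=\mean\,g(\varrho x+\sqrt{1-\varrho^2}\,v)$ with $v\sim\gamma$.
These Markov operators are reversible with respect to $\gamma$, contract $L^\alpha(\gamma)$ for $\alpha\ge1$, and satisfy $Q_\varrho Q_{\varrho'}=Q_{\varrho\varrho'}$.
We use four classical facts, valid in every dimension.
\begin{itemize}
\item $\norm{Q_\varrho g}_2\le\varrho\norm g_2$ if $\int g\,\dd\gamma=0$.
\item $\norm{Q_\varrho g}_\beta\le\norm g_\alpha$ if $1<\alpha\le\beta$ and $\varrho^2\le(\alpha-1)/(\beta-1)$ \citep{nelson1973}.
\item $\norm{Q_\varrho g}_\beta\ge\norm g_\alpha$ if $g>0$, $\beta\le\alpha<1$ and $\varrho^2\le(1-\alpha)/(1-\beta)$ \citep{borell1982}.
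\item $\Ent(Q_\varrho g)\le\varrho^2\Ent(g)$ if $g\ge0$, by the logarithmic Sobolev inequality \citep{gross1975}.
\end{itemize}
The operator of the proposal is $Q=Q_{\cos\tau}$.
For $T=Q^k$, the choice of $k$ gives
\begin{equation}
\norm{Tg}_3\le\norm g_{3/2},\qquad\norm{T^2g}_{-3}\ge\norm g_{3/4}\quad(g>0).
\label{eq:hyper}
\end{equation}
For a probability density $g$ with respect to $\gamma$, H\"older's inequality gives
\begin{equation}
\norm g_{3/2}\le\norm g_3^{1/2},\qquad1\le\norm g_{3/4}^{2/3}\norm g_3^{1/3}.
\label{eq:holder}
\end{equation}

\subsection{Existence and uniqueness}

An analogous existence result for Ornstein-Uhlenbeck diffusions with an added bounded drift is due to \citet{shigekawa1987}.

The chain of accepted points has the kernel $a(x,y)q(\dd y\cond x)/\bar a(x)$.
It acts on densities with respect to $\gamma$ by the operator
\[
Rg(y)=\int g(x)\frac{a(x,y)}{\bar a(x)}\,q(\dd x\cond y).
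\]
Since $\bar a\ge b$, we have $0\le Rg\le Qg/b$ for $g\ge0$.
So $R$ is bounded on $L^3(\gamma)$, and by \eqref{eq:hyper} and \eqref{eq:holder}, every probability density satisfies $\lVert R^kg\rVert_3\le b^{-k}\norm g_3^{1/2}$.
Hence the sequence $R^n1$ is bounded in $L^3(\gamma)$.
Any weak limit point $g$ of its Ces\`aro means is a probability density with $Rg=g$.
After normalization, $g/\bar a$ is the density $w\in L^3(\gamma)$ of a stationary distribution of $t$.

By \eqref{eq:marg}, every stationary distribution is equivalent to $\gamma$, because each measure $a(x,y)q(\dd y\cond x)$ is.
Let $\xi$ be the difference of two stationary distributions.
One step of the chain maps its positive part $\xi^+$ to a measure that has the same mass and dominates $\xi^+$.
So $\xi^+$ is invariant, and likewise $\xi^-$.
If $\xi\ne0$, these are mutually singular measures that are both equivalent to $\gamma$, which is impossible.

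\subsection{Moments of the stationary density}

By \eqref{eq:marg}, the function $\bar aw$ lies between $bQw$ and $Qw$. Since $b\le\bar a\le1$,
\begin{equation}
b\,Qw\le w\le b^{-1}Qw.
\label{eq:sandwich}
\end{equation}
Iterating the upper bound and using \eqref{eq:hyper} and \eqref{eq:holder}, we get $\norm w_3\le b^{-k}\norm{Tw}_3\le b^{-k}\norm w_3^{1/2}$.
As $\norm w_3$ is finite, it is at most $b^{-2k}$.
Then \eqref{eq:holder} gives $\norm w_{3/4}\ge b^k$.
Iterating the lower bound, we get $\norm w_{-3}\ge b^{2k}\lVert T^2w\rVert_{-3}\ge b^{3k}$, that is, $\norm{1/w}_3\le b^{-3k}$.

Write $\norm\cdot_*$ for the norm of $L^2(t_\infty)$. By H\"older's inequality,
\begin{equation}
\norm g_*\le\norm w_3^{1/2}\norm g_3\le b^{-k}\norm g_3,\qquad
\norm g_{3/2}\le\norm{1/w}_3^{1/2}\norm g_*\le b^{-3k/2}\norm g_*.
\label{eq:change}
\end{equation}

\subsection{A Poincar\'e inequality}

Let $u$ be bounded and $g=u-Qu$.
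Then $\int g\,\dd\gamma=0$, and $u-\int u\,\dd\gamma=\sum_{j\ge0}Q^jg$ in $L^2(\gamma)$.
We bound the terms of this series in $L^2(t_\infty)$.

By Jensen's inequality, reversibility of $Q$ and \eqref{eq:sandwich},
\[
\norm{Q^jg}_*^2\le\int g^2\,Q^jw\,\dd\gamma\le b^{-j}\norm g_*^2.
\]
So the terms with $j<k$ contribute at most $k\,b^{-k/2}\norm g_*$.

For $j=\ell k+i$ with $\ell\ge1$ and $0\le i<k$, we have $\lVert Q^jg\rVert_3\le\lVert T^\ell g\rVert_3$.
For $\ell=1$ this is at most $\norm g_{3/2}$. For $\ell\ge2$,
\[
\lVert T^\ell g\rVert_3\le\lVert T^{\ell-1}g\rVert_2\le2^{2-\ell}\norm{Tg}_2\le2^{2-\ell}\norm g_{3/2}.
\]
Hence $\sum_{j\ge k}\lVert Q^jg\rVert_3\le3k\norm g_{3/2}$.
By \eqref{eq:change}, these terms contribute at most $3k\,b^{-5k/2}\norm g_*$.

The series therefore converges in $L^2(t_\infty)$ as well, and it has the same limit because $t_\infty$ and $\gamma$ are equivalent.
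Also $\norm g_*^2\le b^{-1}\int(u(x)-u(y))^2\dd F$, by Jensen's inequality and $a\ge b$.
Altogether,
\begin{equation}
\Var_{t_\infty}(u)\le16k^2b^{-5k}\norm g_*^2\le\frac{16k^2}{b^{5k+1}}\int(u(x)-u(y))^2\,\dd F.
\label{eq:poincare}
\end{equation}
Applying this to $\min\{\sqrt f,n\}$ and letting $n\to\infty$ extends \eqref{eq:poincare} to $u=\sqrt f$.
The set $N$ is $\gamma$-null, so $q(N\cond x)=0$ for all $x$, and $J(N\times N^c)\ge b\,p(N)$.
Now \eqref{eq:lecam}, \eqref{eq:poincare}, \eqref{eq:formH} and Proposition~\ref{th:flow} give \eqref{eq:gauss}.

\subsection{Potential discriminators}

Here we use the comparison argument of \citet{holley1987}.
The chain is reversible with $w\propto e^\phi$, and \eqref{eq:B} gives $\inf w\ge b\sup w$.
Assume $\Delta<\infty$.
Then $p(N)=0$, by \eqref{eq:formS} and $J(N\times N^c)\ge b\,p(N)$, so \eqref{eq:revid} holds.

Let $f_n$ be $f$ clipped to $[1/n,n]$.
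The function $\psi$ decreases when either argument moves towards the other, so clipping does not increase $\psi(f(x),f(y))$.
Therefore
\[
\frac{\Delta}{\inf w}\ge\int\psi(f_n(x),f_n(y))\,\dd(\gamma\otimes q)
=\Ent(f_n)-\Ent(Qf_n)+\int\psi(Qf_n,f_n)\,\dd\gamma\ge\sin^2\tau\;\Ent(f_n).
\]
The means $\int f_n\dd\gamma$ converge to $c=\int f\,\dd\gamma\in(0,\infty)$.
By Fatou's lemma and \eqref{eq:klmin},
\[
\Delta\ge\sin^2\tau\,\inf w\int\psi(f,c)\,\dd\gamma\ge b\sin^2\tau\int\psi(f,c)\,\dd t_\infty\ge b\sin^2\tau\;\KL(p\Vert t_\infty).
\]

\section{Proof of Proposition \ref{th:trap}}
\label{app:trap}

The discriminator will depend only on the first coordinates, so we take $D=1$.
Put $\rho=\cos\tau$ and $\sigma=\sin\tau$, and assume $\sigma\le1/10$.
For an absolute constant $c_0>0$ to be fixed below, set
\[
\kappa=c_0\sqrt{\log(1/b)},\qquad L=\frac{\kappa}{20\sigma}.
\]
Let $d(x,y)=b$ if $y>\max\{x,L\}$, and $d(x,y)=1$ otherwise.
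We make $d$ continuous at the end.
The chain accepts a downward move from a point above $L$ with probability $b$, and it accepts all other moves.

\subsection{The loss}

Since $p=\gamma$, the measure $\mu$ is symmetric, and
\[
\Delta=\Big(b+\frac1b-2\Big)\,\mu\big(x>\max\{y,L\}\big)\le\frac{e^{-L^2/2}}{b}=b^{\,c_0^2/(800\sigma^2)-1}.
\]
For small $\tau_0$, this is at most $b^{\,c/\tau^2}$ with $c=c_0^2/1600$.

\subsection{The stationary distribution}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
\[
U(x)=\Phi(x-8L),\qquad G(x)=\int\big(U(y)-U(x)\big)\,t(\dd y\cond x).
\]
Stationarity gives $\int G\,\dd t_\infty=0$.
For the proposal we have $QU(x)=\Phi\big((\rho x-8L)/\sqrt{1+\sigma^2}\big)$.
We bound $G$ from below on three regions.

\paragraph{The region $x\le L$.}
All moves are accepted, so $G=QU-U$.
We have $1-(1+\sigma^2)^{-1/2}\ge\sigma^2/4$ and $0\le1-\rho(1+\sigma^2)^{-1/2}\le\sigma^2$. Hence
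\[
\frac{\rho x-8L}{\sqrt{1+\sigma^2}}-(x-8L)\ge2L\sigma^2-L\sigma^2=L\sigma^2.
\]
So $G\ge0$ in this region, and $G(x)\ge L\sigma^2\varphi(9L)$ for $|x|\le L$.

\paragraph{The region $L<x\le20L$.}
We show that $G(x)\ge0$.
The proposed point is $Y=x+\sigma(v-\alpha)$, where $v\sim\Normal(0,1)$ and $\alpha=(1-\rho)x/\sigma\in[0,\kappa]$.
Also $U'(x+\sigma z)=U'(x)e^{-\beta z-\sigma^2z^2/2}$, where $\beta=\sigma(x-8L)\in[-\kappa,\kappa]$.
Define
\[
I(s)=\int_0^\infty e^{sz-\sigma^2z^2/2}\,\mathbb P(v>z-s)\,\dd z.
\]
The mean upward and downward increments of $U$ under the proposal satisfy
\begin{align*}
\mean\big(U(Y)-U(x)\big)_+&=\sigma\int_0^\infty U'(x+\sigma z)\,\mathbb P(v>z+\alpha)\,\dd z\ge\sigma U'(x)I(-\kappa),\\
\mean\big(U(x)-U(Y)\big)_+&=\sigma\int_0^\infty U'(x-\sigma z)\,\mathbb P(v>z-\alpha)\,\dd z\le\sigma U'(x)I(\kappa).
\end{align*}
Thus $G(x)\ge\sigma U'(x)\,(I(-\kappa)-bI(\kappa))$, and it suffices to prove $I(\kappa)/I(-\kappa)\le1/b$.

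Let $(z,z')$ have the density proportional to $e^{-\sigma^2z^2/2}\varphi(z+z')$ on $(0,\infty)^2$, and let $W=2z+z'$.
From $\mathbb P(v>z-s)=e^{-s^2/2}\int_0^\infty e^{s(z+z')}\varphi(z+z')\,\dd z'$ and the Cauchy-Schwarz inequality,
\[
\frac{I(\kappa)}{I(-\kappa)}=\frac{\mean\,e^{\kappa W}}{\mean\,e^{-\kappa W}}\le\big(\mean\,e^{\kappa W}\big)^2.
\]
We have $W^2/16\le(z+z')^2/4$, and the normalizing constant of the density is bounded below uniformly in $\sigma\le1$.
So $\mean\,e^{W^2/16}\le C_1$ for an absolute constant $C_1\ge1$.
Put $\theta=\min\{1,\kappa\}$.
Then $\kappa W\le4\kappa^2/\theta+\theta W^2/16$, and Jensen's inequality gives $\mean\,e^{\kappa W}\le e^{4(\kappa+\kappa^2)}C_1^{\kappa}$.
Hence $I(\kappa)/I(-\kappa)\le e^{C_2(\kappa+\kappa^2)}$ for an absolute constant $C_2$.
Since $\log(1/b)\ge\log2$, we can fix $c_0$ so small that $C_2(\kappa+\kappa^2)\le\log(1/b)$ for all $b\le1/2$.

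\paragraph{The region $x>20L$.}
Here $(\rho x-8L)/\sqrt{1+\sigma^2}\ge11L$, because $\sigma\le1/10$. Since $U\le1$,
\[
G(x)\ge-\mean\big(U(x)-U(Y)\big)_+\ge-(1-QU(x))\ge-e^{-121L^2/2}.
\]

Inserting the three bounds into $\int G\,\dd t_\infty=0$, we obtain
\[
t_\infty([-L,L])\le\frac{\sqrt{2\pi}\,e^{-20L^2}}{L\sigma^2}.
\]
With $c_1=c_0\sqrt{\log2}/20$ we have $L\ge c_1/\sigma$, so the right side is at most $\sqrt{2\pi}\,c_1^{-2}Le^{-20L^2}$.
As $\tau\to0$, we have $L\to\infty$ uniformly in $b\le1/2$.
Hence, for small $\tau_0$,
\begin{equation}
p([-L,L])-t_\infty([-L,L])>\frac12.
\label{eq:gap}
\end{equation}

\subsection{Continuous discriminators}

Let $d_n(x,y)=b^{\min\{1,\,n(y-\max\{x,L\})_+\}}$.
These functions are continuous, take values in $[b,1]$, and converge to $d$ pointwise.
Their excess losses are at most that of $d$, since $s+1/s$ decreases on $(0,1]$.
By Appendix~\ref{app:gauss}, their stationary densities $w_n$ are bounded in $L^3(\gamma)$.
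Let $P_n$ and $P$ be the transition operators for $d_n$ and $d$.
For every measurable $A$, dominated convergence gives $P_n\mathbf 1_A\to P\mathbf 1_A$ in $L^{3/2}(\gamma)$.
Passing to the limit in $\int(P_n\mathbf 1_A-\mathbf 1_A)\,w_n\,\dd\gamma=0$ shows that every weak limit point of $w_n$ is a stationary density for $P$.
By uniqueness, $w_n\to w$ weakly in $L^3(\gamma)$.
So \eqref{eq:gap} holds for $d_n$ when $n$ is large, which completes the proof.

\end{document}
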